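# A short proof of the reward error bound for apprenticeship learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin planning learns a reward from the feature counts of an expert, and these counts are inaccurate when demonstrations are few. Boularias and Chaib-draa gave a condition on the feature error under which the learned reward lies within a prescribed distance of the exact one. We prove their theorem, with the same threshold, by evaluating the loss at a single auxiliary point. The proof uses only the definition of convexity and the Cauchy–Schwarz inequality, and it covers every convex regularizer. We also show that the accompanying probabilistic bound is false as printed, prove a corrected version, and give short proofs of their three results on the bootstrapped loss.

*Keywords:* Inverse reinforcement learning; Maximum margin planning; Stability of minimizers; Bootstrapping

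## 1. Introduction

Apprenticeship learning explains an expert's behavior by a reward that is linear in known features [1]. In maximum margin planning (MMP) [11], the weights of this reward minimize a convex loss that involves the expert's expected feature counts. In practice, these counts are replaced by averages over a few trajectories, and the minimizer moves as a result.

Boularias and Chaib-draa [3], extending their conference paper [2], quantified this effect. Their Theorem 2 says that the minimizer moves by at most $\epsilon$ when the feature error is less than the smallest average slope of the empirical loss over a distance $\epsilon$ from its minimizer. We regard this as the main theorem of [3], since it is the link between the two errors that motivates their algorithms.

The original proof first shows that the exact loss is larger on a whole sphere than at its center. It then invokes a minimum principle for convex functions. This principle is classical, and a complete proof appears in Brunel [4, Lemma 1]. The closest general result is the "nearness of argmins" lemma of Hjort and Pollard [5, Lemma 2]. Both are proved by following a segment from the center until it crosses the sphere.

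In this paper, we borrow that idea and apply it only to the segment joining the two minimizers. The estimate on the sphere and the minimum principle are then replaced by one chain of inequalities. The earlier arguments are already short, so the saving is modest, and we claim no new principle of convexity.

Sections 2 and 3 fix the setting. Section 4 contains the error analysis. The main proof is in Section 4.2 and does not depend on Section 4.1. Section 5 treats the bootstrapped loss, and Section 6 compares the proofs with earlier ones. Our theorems are numbered like their counterparts in [3].

## 2. Background

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, a fixed initial distribution, and a discount factor $\gamma\in[0,1)$. The occupancy of a stationary policy $\pi$ is the vector

$$\mu_\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$

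We write $\mathcal G$ for the polytope of all occupancies. Each state–action pair has a feature vector $f(s,a)\in\mathbb R^k$, and $F$ is the matrix with these columns. Under weights $w\in\mathbb R^k$, the value of $\pi$ is $w^TF\mu_\pi$. All norms are Euclidean.

Two standard results are used outside the main proof.

**(H)** *Hoeffding's lemma* [6]. If a random variable $Y$ lies in an interval of length $L$, then $\mathbb E e^{\theta(Y-\mathbb EY)}\le e^{\theta^2L^2/8}$ for all real $\theta$.

**(P)** A discounted MDP with finitely many states, and finitely many actions at each state, has a deterministic stationary policy that is optimal from every state [10, Chapter 6].

## 3. Apprenticeship learning

### 3.1. Maximum margin planning

Let $\pi^E$ be the expert's policy, $\mu_E$ its occupancy, and $\nu=F\mu_E$ its feature counts. Given a row vector $l$ of deviation costs, set

$$V_l(w)=\max_{\mu\in\mathcal G}(w^TF+l)\mu .$$

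As in the theorems of [3], the slack exponent is $q=1$. For a convex regularizer $\Omega:\mathbb R^k\to\mathbb R$, the exact loss is

$$c(w)=V_l(w)-w^T\nu+\Omega(w). \tag{1}$$

It is convex because $V_l$ is a maximum of affine functions.

In [3], the algorithm is defined with $\Omega(w)=\frac\lambda2\|w\|^2$, whereas Theorem 2 and its proof use $\Omega(w)=\frac\lambda2\|w\|$. Eq. (1) covers either choice, for every $\lambda\ge0$.

### 3.2. Estimated feature counts

Replacing $\nu$ in Eq. (1) by an estimate $\hat\nu$ gives the empirical loss

$$\hat c(w)=c(w)-w^T\Delta\nu,\qquad \Delta\nu=\hat\nu-\nu. \tag{2}$$

As in [3], we suppose that minimizers $w^*$ of $c$ and $\hat w$ of $\hat c$ are given. They need not be unique. We put $\Delta w=\hat w-w^*$.

The main theorem allows any $\hat\nu$. The probabilistic statements use $M$ independent expert trajectories of length $H$ and the estimate

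$$\hat\nu=\frac1M\sum_{m=1}^M\sum_{t=0}^{H-1}\gamma^tf(s^m_t,a^m_t). \tag{3}$$

Eq. (13) of [3] starts at $t=1$. We start at $t=0$, in agreement with the definition of $\nu$ and with the constants in the bounds of [3].

## 4. Error analysis

### 4.1. The error in the feature counts

Let $f_i^-$ and $f_i^+$ be the smallest and largest values of feature $i$. Set $B=\max_{s,a}\|f(s,a)\|$ and $D=\|f^+-f^-\|$. We assume $D>0$, since otherwise $\hat\nu$ is not random. With $y_+=\max(y,0)$, define

$$p(x)=2\exp\left(-\frac{2M\big((1-\gamma)x-\gamma^HB\big)_+^2}{(1-\gamma^H)^2D^2}\right).$$

**Theorem 1.** *For every real $x$, $\Pr(\|\Delta\nu\|\ge x)\le p(x)$.*

**Proof.** Put $X=\hat\nu-\mathbb E\hat\nu$ and $r=x-\gamma^HB/(1-\gamma)$. If $r\le0$, then $p(x)=2$, so assume $r>0$. The time-steps $t\ge H$ contribute a vector of norm at most $\gamma^HB/(1-\gamma)$ to $\nu$. Hence $\|\Delta\nu\|\ge x$ implies $\|X\|\ge r$.

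The $i$th feature count of one trajectory lies in an interval of length $L_i=(f_i^+-f_i^-)(1-\gamma^H)/(1-\gamma)$. Discard the coordinates with $L_i=0$, on which $X$ vanishes, and let $L^2=\sum_iL_i^2$. By (H) and the independence of the trajectories,

$$\mathbb E\cosh(\theta X_i/L_i)\le e^{\theta^2/(8M)}.$$

The function $y\mapsto\cosh(\theta\sqrt y)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Therefore

$$\cosh\frac{\theta\|X\|}{L}\le\sum_i\frac{L_i^2}{L^2}\cosh\frac{\theta X_i}{L_i}.$$

Take expectations and apply Markov's inequality with $\theta=4Mr/L$:

$$\Pr(\|X\|\ge r)\le2e^{\theta^2/(8M)-\theta r/L}=2e^{-2Mr^2/L^2}=p(x).\qquad\square$$

The use of $\cosh$ for vector norms follows Pinelis [9], and the use of convexity to average dependent terms follows Hoeffding [6]. Related vector inequalities are given in [7].

For one nonnegative feature and $(1-\gamma)x\ge\gamma^Hf_i^+$, this is exactly the bound in [3, Theorem 1]. A restriction on $x$ is missing there. At $x=0$ the probability is one, while the printed bound tends to zero with growing $M$ whenever $\gamma f_i^+>0$.

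### 4.2. The error in the reward

For $\epsilon>0$, the threshold of [3] is

$$\xi=\min_{\|w-\hat w\|=\epsilon}\frac{V_l(w)-V_l(\hat w)+(\hat w-w)^T\hat\nu+\Omega(w)-\Omega(\hat w)}{\epsilon}. \tag{4}$$

The numerator is $\hat c(w)-\hat c(\hat w)$. The expression is undefined for $\epsilon\le0$.

**Theorem 2 (main theorem).** *If $\|\Delta\nu\|<\xi$, then $\|\Delta w\|<\epsilon$.*

**Proof.** Suppose $\|\Delta w\|\ge\epsilon$, and let $u$ be the point of the segment $[\hat w,w^*]$ at distance $\epsilon$ from $\hat w$. Since $c$ is convex and $c(w^*)\le c(\hat w)$, we have $c(u)\le c(\hat w)$. By Eq. (4), Eq. (2) and the Cauchy–Schwarz inequality, in that order,

$$\epsilon\,\xi\ \le\ \hat c(u)-\hat c(\hat w)\ \le\ (\hat w-u)^T\Delta\nu\ \le\ \epsilon\,\|\Delta\nu\|,$$

contrary to the hypothesis. $\square$

The conclusion in [3] is $\|\Delta w\|\le\epsilon$. The corollary stated there also follows: replacing $V_l(w)$ by a lower bound and $V_l(\hat w)$ by an upper bound can only decrease $\xi$.

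**Remark.** The loss and the threshold must use the same regularizer. Take one state, two actions with feature values $1$ and $\frac12$, an expert who chooses the first, $l=(0,1)$, $\gamma=\frac12$ and $H=1$. Then $V_l(w)=\max(2w,w+2)$, $\nu=2$ and $\hat\nu=1$. With $\Omega(w)=2w^2$, we get $\hat w=0$ and $w^*=\frac14$. Using $2|w|$ in Eq. (4) would give $\xi=2>|\Delta\nu|$ at $\epsilon=\frac18$, although $|\Delta w|>\epsilon$.

### 4.3. The dependence on the number of examples

Theorem 3 of [3] asserts that

$$\Pr(\|\Delta w\|\ge\epsilon)\le2\exp\left(-\min_i\frac{2M((1-\gamma)\xi-\gamma^Hf_i^+)^2}{(1-\gamma^H)^2(f_i^+-f_i^-)^2}\right). \tag{5}$$

Its proof treats $\xi$ as a constant, although $\xi$ generally depends on the sample. It also bounds the Euclidean norm by the maximum norm. The next example shows that Eq. (5) fails even when $\xi$ is constant.

Take one action, two absorbing states that are equally likely initially, $l=0$, $\gamma=\frac12$ and $\Omega(w)=\frac12\|w\|^2$. Let $k=16$, with every feature equal to the indicator of the first state. Then $\nu=(1,\dots,1)^T$ and $c(w)=\frac12\|w\|^2$. Consequently $w^*=0$, $\hat w=\Delta\nu$ and $\xi=\epsilon/2$.

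With probability $2^{-M}$, all trajectories start in the second state, so that $\hat\nu=0$ and $\|\Delta w\|=4$. For $\epsilon=4$, however, the right side of Eq. (5) is $2e^{-2M}<2^{-M}$, for all $M,H\ge1$.

A valid bound has the same form, with $B$ and $D$ in place of the quantities for a single feature. To state it, define the nonrandom threshold

$$\xi^*=\min_{\|w-w^*\|=\epsilon}\frac{c(w)-c(w^*)}{\epsilon}.$$

**Theorem 3.** *For every $\epsilon>0$ and every real $x$,*

$$\Pr(\|\Delta w\|\ge\epsilon\ \text{ and }\ \xi\ge x)\le p(x),\qquad \Pr(\|\Delta w\|\ge\epsilon)\le p(\xi^*).$$

**Proof.** By Theorem 2, $\|\Delta w\|\ge\epsilon$ implies $\|\Delta\nu\|\ge\xi$. Exchanging $(c,w^*)$ and $(\hat c,\hat w)$ in its proof shows that it also implies $\|\Delta\nu\|\ge\xi^*$. Theorem 1 now gives both bounds. $\square$

## 5. The bootstrapped loss

Let $\mathcal S^E$ be the set of demonstrated states, and $\mathcal G_E$ the set of occupancies of the policies that agree with $\pi^E$ on $\mathcal S^E$. Let $l(s,a)=1-\pi^E(s,a)$ for $s\in\mathcal S^E$, and $l(s,a)=0$ elsewhere. The unregularized loss analyzed in [3, Section 5.2] is

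$$b(w)=V_l(w)-\max_{\mu\in\mathcal G_E}w^TF\mu .$$

It is nonnegative, because $l\ge0$ and $\mathcal G_E\subseteq\mathcal G$.

There are $N=|\mathcal A|^{|\mathcal S|-|\mathcal S^E|}$ ways to complete the expert's policy deterministically outside $\mathcal S^E$. Let $\mu_1,\dots,\mu_N$ be their occupancies. Apply (P) to the MDP in which the only action at a state of $\mathcal S^E$ is to follow $\pi^E$. This gives

$$b=\min_{1\le j\le N}c_j,\qquad c_j(w)=V_l(w)-w^TF\mu_j, \tag{6}$$

where each $c_j$ is convex.

**Theorem 4.** *At every local minimizer, the value of $b$ is $\min c_j$ for some $j$. In particular, $b$ has at most $N$ different local minimum values.*

**Proof.** Let $w$ be a local minimizer, and choose $j$ with $c_j(w)=b(w)$. For $v$ near $w$, we have $c_j(v)\ge b(v)\ge b(w)=c_j(w)$. Thus $w$ minimizes the convex function $c_j$ locally, and hence globally. $\square$

The count in [3] has to be read as a count of values, since the next theorem produces a whole ray of minimizers.

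**Theorem 5.** *Suppose that $\mu_E$ is the only maximizer of $v^TF\mu$ over $\mathcal G$. Then, for all sufficiently large $\tau>0$, it is the only maximizer under the weights $\tau v$, and $\tau v$ is a global minimizer of $b$.*

**Proof.** Positive scaling does not change the maximizers. By (P), $\mu_E$ is the occupancy of a deterministic policy. Hence $\pi^E(s,a)=1$ wherever $\mu_E(s,a)>0$, and $l\mu_E=0$.

For large $\tau$, each of the finitely many occupancies $\mu\ne\mu_E$ of deterministic policies satisfies $\tau v^TF(\mu_E-\mu)\ge l\mu$. By (P) again, $V_l(\tau v)=\tau v^TF\mu_E$. Since $\mu_E\in\mathcal G_E$ and $b\ge0$, we obtain $b(\tau v)=0$. $\square$

**Theorem 6.** *Suppose that $\pi^E$ is deterministic on $\mathcal S^E$ and that $l=z^TF$ for some $z$. The latter condition holds when $F$ is the identity. Then every local minimum of $b$ equals zero.*

**Proof.** For every $j$, we have $c_j\ge b\ge0$ and $c_j(-z)=l\mu_j=0$. Thus $\min c_j=0$, and Theorem 4 applies. $\square$

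Determinism is implicit in [3], whose proof uses $l\mu=0$ on $\mathcal G_E$.

## 6. Discussion

The proof of Theorem 2 in [3] has two stages: an estimate at every point of the sphere, and an appeal to the minimum principle. The principle is not proved there. Its proof in [4] considers an arbitrary exterior point and shows that the function increases along the segment to that point after crossing the boundary.

The lemma of Hjort and Pollard [5], applied to $c$ and $\hat c+\hat w^T\Delta\nu$, gives the conclusion only when $\|\Delta\nu\|<\xi/2$. The full threshold can be recovered from their proof, which uses a weighted chord inequality and a remainder function, by noting that the remainder vanishes at the center.

The proof in Section 4.2 needs no separate minimum principle, chord weights or uniform bound on a remainder. It uses convexity once, in the weak form $c(u)\le\max\{c(\hat w),c(w^*)\}$, and it never uses the optimality of $\hat w$. It therefore applies unchanged when $\hat w$ is the output of a solver that was stopped early.

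In Section 5, Eq. (6) and a scaling argument replace the subgradient calculations of [3]. Both devices are standard. See [8] for minima of finitely many functions; the scaling is the usual way to meet margin constraints on separable data. Here they give global instead of local optimality in Theorem 5, and a weaker hypothesis on $F$ in Theorem 6.

## 7. Conclusion and future work

The reward error theorem for MMP follows at full strength from one comparison on the segment between the exact and empirical minimizers. The same comparison yields a valid finite-sample bound once the feature ranges are measured in the Euclidean norm. The argument does not extend directly to the bootstrapped loss, which can rise along that segment. Bounding the reward error for that loss is a natural next step.

## References

[1] P. Abbeel, A. Ng, Apprenticeship learning via inverse reinforcement learning, in: Proceedings of ICML, 2004.

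[2] A. Boularias, B. Chaib-draa, Bootstrapping apprenticeship learning, in: Advances in Neural Information Processing Systems 23, 2010, pp. 289–297.

[3] A. Boularias, B. Chaib-draa, Apprenticeship learning with few examples, Neurocomputing 104 (2013) 83–96.

[4] V.-E. Brunel, Asymptotics of constrained M-estimation under convexity, arXiv:2511.04612, 2025.

[5] N.L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, preprint, 1993, arXiv:1107.3806.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[7] C. Jin, P. Netrapalli, R. Ge, S.M. Kakade, M.I. Jordan, A short note on concentration inequalities for random vectors with subGaussian norm, arXiv:1902.03736, 2019.

[8] G. Van Dessel, F. Glineur, Global minimization of a minimum of a finite collection of functions, arXiv:2412.04625, 2024.

[9] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

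[10] M.L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming, Wiley, 1994.

[11] N. Ratliff, J. Bagnell, M. Zinkevich, Maximum margin planning, in: Proceedings of ICML, 2006, pp. 729–736.
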